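# ONE LABEL PER STRATUM: LIMITS OF STRATIFIED SCALE CALIBRATION UNDER A SHARED UNKNOWN NOISE SHAPE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Simulator-trained conformal prediction corrects the sim-to-real gap with one real-data scalar per stratum. With $K$ strata, its intervals are all finite only after $K(\lceil1/\alpha\rceil-1)$ labels. We determine how far this budget can be cut when errors are multiplicative, the strata share one unknown noise shape, and the scale gap is constant within each stratum but otherwise arbitrary. Finite intervals with coverage $1-\alpha$ in every stratum, on average over the calibration data, require exactly $\max\{K,\lceil1/\alpha\rceil-1\}$ labels.

We then give each stratum a single label and ask how narrow a rule valid for every shape can be when the simulator happens to be right. As $K\to\infty$, the best high-probability multiplier of a stratum's own score is governed by the convolution factors of the simulator's log-noise law. For $\mathrm{Beta}(\gamma,1)$ noise and $\alpha<1/3$, it exceeds the known-shape multiplier by exactly the factor $(2-2\alpha)^{1/\gamma}$. For standard log-normal noise and $\alpha<1/2$, the excess vanishes at the sharp rate $1/(\sqrt{\log K}\log\log K)$. This rate comes from a one-sided stability theorem for Cramér's decomposition of the normal law, whose order is smaller than that of Sapogov's optimal two-sided bound.

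## 1 INTRODUCTION

Stratified conformal prediction turns a fixed predictor into intervals that are valid in each of $K$ strata (Vovk, 2012). Each stratum pays for its own guarantee: at $\alpha=0.05$, a stratum with fewer than 19 labels receives an infinite interval.

SUIT (Anonymous, 2027) addresses settings where real labels are this scarce. It learns a scale function in a simulator and calibrates one scalar per stratum on real data. Its analysis uses a multiplicative model in which all strata have the same noise shape. Its calibration step ignores this sharing, so the threshold is infinite whenever $n_b+1<1/\alpha$ (their Remark 12). Its zero-shot mode avoids the problem by trusting the simulator.

This paper asks how few labels suffice when the shape is shared but the simulator is not trusted. The extreme case is one label per stratum. There are then $K$ observations, $K$ unknown scales, an unknown noise law, and no residual degrees of freedom. Calibration is nevertheless possible, because deterministic scale gaps cannot systematically cancel independent noise. Variation between strata therefore bounds variation within a stratum.

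Under the model of Section 2, our contributions are:

(i) **The exact label complexity** (Theorem 1). Finite valid intervals in all strata exist with $\max\{K,\lceil1/\alpha\rceil-1\}$ labels and with no fewer. For $K=19$ and $\alpha=0.05$, this is 19 labels in place of 361.

(ii) **The limiting width with one label per stratum** (Theorem 2). At a faithful simulator, the optimal high-probability multiplier is set by the convolution factor of the log-noise law whose symmetrization has the largest tail.

(iii) **A one-sided stability theorem** (Theorem 3). If $F*\mu$ is within $e^{-L}$ of the standard normal law, then at a fixed positive threshold the tail of the symmetrization of $F$ exceeds its Gaussian counterpart by $O(1/(\sqrt L\log L))$. An explicit lattice law attains this order.

(iv) **Matching bounds for two noise families** (Theorems 4 and 5). Beta noise has a permanent price, which we compute exactly. Standard log-normal noise has a vanishing price, whose order we determine for both high-probability and mean width.

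## 2 Problem Setup and Related Work

### 2.1 Problem Setup

A predictor $h$, a simulator-trained scale $q>0$, and a partition into $K$ strata are fixed. The log normalized score is $U=\log(|Y-h(X)|/q(X))$. A threshold $T$ gives the interval $[h(x)\pm e^Tq(x)]$, which covers exactly when $U\le T$.

**Assumption 1 (multiplicative errors).** In the real environment, $|Y-h(X)|=\sigma(X)Z$, with $\sigma>0$ and with $Z>0$ independent of $X$.

**Assumption 2 (stratum-wise gap).** The gap $\lambda(x)=\log(\sigma(x)/q(x))$ equals a constant $\lambda_b$ on stratum $b$.

Neither $\lambda\in\mathbb R^K$ nor the law $F$ of $W=\log Z$ is restricted. We condition on the covariates, so the stratum counts $n_b$ and their sum $n$ are fixed. If point $i$ lies in stratum $b(i)$, then

$$U_i=\lambda_{b(i)}+W_i,\qquad W_0,W_1,\dots,W_n\ \text{i.i.d.}\sim F,\tag{1}$$

where index $0$ is the test point.

A *rule* is a real-valued measurable function $T$ of $U_1,\dots,U_n$ and an independent seed. It is *valid* for stratum $b(0)$ if

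$$\mathbb P(U_0>T)\le\alpha\qquad\text{for every }F\text{ and every }\lambda\in\mathbb R^K.\tag{2}$$

As in Theorem 5 of Anonymous (2027), the probability includes the calibration data.

**Width.** For the width results, $n=K$, label $i$ lies in stratum $i$, and the test stratum is 1. The simulator proposes a law $G$ for $W$, assumed to have a density. A rule may use $G$, but must satisfy (2) even when $G$ is wrong. Write $\mathbb P_G$ for the faithful environment $F=G$, $\lambda=0$.

We measure width relative to the stratum's own score in two ways:

$$t_K(G)=\inf\big\{t:\ \text{some valid }T\text{ has }\mathbb P_G(T>U_1+t)\le1/\log K\big\},$$

$$w_K(G)=\inf_{T\text{ valid}}w(T),\qquad w(T)=\sup_{\lambda_1\in\mathbb R}\frac{\mathbb E\,e^T}{\mathbb E\,e^{U_1}}.$$

The expectations use $F=G$ and $\lambda_2=\dots=\lambda_K=0$, and require $\mathbb Ee^W<\infty$. Thus $e^{t_K}$ is the best high-probability multiplier. The quantity $w_K$ is the best mean multiplier that holds whatever the stratum's own gap.

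For independent $W,W'\sim F$, put $D_F=W-W'$ and $\Psi_F(t)=\mathbb P(D_F>t)$. Let $t_0$ be the smallest solution of $\Psi_G(t_0)=\alpha$. If $F=G$ were known, $T=U_1+t_0$ would have exact coverage for every $\lambda$. We call $e^{t_0}$ the *known-shape multiplier*.

Throughout, $\|\cdot\|_\infty$ is the Kolmogorov distance, $\Phi$ and $\varphi$ are the standard normal law and density, $\bar\Phi=1-\Phi$, and $\Psi(t)=\Psi_\Phi(t)=\bar\Phi(t/\sqrt2)$.

### 2.2 Related Work

**Conformal prediction with small groups.** Without structural assumptions, conditional coverage is severely limited (Vovk, 2012; Barber et al., 2021a). Han et al. (2026) prove a lower bound of order $K\varepsilon^{-2}\log K$ for recovering $K$ class quantiles simultaneously. Hierarchical methods share labels through exchangeability or other symmetries (Dunn et al., 2023; Dobriban & Yu, 2023). Bhattacharyya & Barber (2024) control coverage averaged over groups. Bersson & Hoff (2022) use other groups to choose a score, then calibrate within the target group. Our guarantee holds in each stratum, for fixed arbitrary gaps, even when no stratum has a replicate.

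**Inference without replicates.** Exact permutation inference in linear models uses residual degrees of freedom (Lei & Bickel, 2021). The closest ancestor of our approach is the collapsed-strata estimator, which bounds a variance by between-stratum differences (Cochran, 1977). Finite confidence intervals from one normal observation are a related phenomenon (Abbott & Rosenblatt, 1962). We need tail bounds under an arbitrary noise law. Our counting argument is in the spirit of the jackknife+ (Barber et al., 2021b).

**Stability of Cramér's theorem.** Every convolution factor of a normal law is normal. Sapogov showed that if $\|F*\mu-\Phi\|_\infty\le e^{-L}$, a factor with truncated variance bounded below is within $O(L^{-1/2})$ of a normal law; see Bobkov et al. (2016, Section 2). Maloshevskii (1968) proved that this order is optimal. Coverage depends on only one side of the deviation, and Theorem 3 finds a smaller sharp order for that side. Our proof starts with Sapogov's truncation. It also localizes a reflection argument of Eremenko & Fryntov (2021), who build on Michelen & Sahasrabudhe (2019).

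Table 1: Labels needed for finite intervals in all $K$ strata.

| Method | Assumptions | Per-stratum coverage | Labels |
|---|---|---|---|
| Pooled split conformal | exchangeability | no | $\lceil1/\alpha\rceil-1$ |
| SUIT, stratified Stage II | exchangeability | yes | $K(\lceil1/\alpha\rceil-1)$ |
| Known-shape multiplier | 1, 2, and $F=G$ | yes | $K$ |
| Theorem 1 (optimal) | 1 and 2 | yes | $\max\{K,\lceil1/\alpha\rceil-1\}$ |

## 3 Calibrating Within Strata from Differences Between Them

### 3.1 Core decomposition

Suppose label 1 lies in the test stratum. Then $U_0-U_1=W_0-W_1$ is free of $\lambda$. Any other difference $U_i-U_j$ is a copy of $D_F$ plus a constant. This suggests two rules.

The **anchor rule** is

$$T=U_1+2\max_{1\le i\le n}|U_i-U_1|.\tag{3}$$

For the **pair rule**, let $M=\lfloor(n-1)/2\rfloor$ and $\Delta_i=|U_{2i}-U_{2i+1}|$ for $1\le i\le M$. With $\Delta_{(j)}$ the $j$-th largest of these values, set

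$$T=U_1+\Delta_{(j)}.\tag{4}$$

### 3.2 Three-step procedure

The **audited rule** uses the simulator to shorten the interval when $n=K$ is large. Put $\epsilon_K=K^{-1/4}$.

**Stage I: Offset.** Choose an offset $\tau$, possibly random but independent of the data, such that

$$\mathbb E\,\Psi_F(\tau)\le\alpha\quad\text{whenever }\|F*\mu-G\|_\infty\le3\epsilon_K\text{ for some law }\mu.\tag{5}$$

**Stage II: Audit.** Let $\hat H$ be the empirical cdf of $U_2,\dots,U_K$. The audit passes if $\inf_s\|\hat H-G(\cdot-s)\|_\infty\le\epsilon_K$.

**Stage III: Deployment.** If the audit passes, output $U_1+\tau$. Otherwise output $U_1+\max\{\tau,\Delta_{(j)}\}$, with $j=\lfloor(\alpha-K^{-4})(M+1)\rfloor$.

## 4 Theory: What One Label Can and Cannot Do

All statistical results use Assumptions 1 and 2. Complete proofs are in the appendices.

### 4.1 The exact label complexity

**Theorem 1 (Label complexity).** *Let $\alpha\in(0,1)$, and let $b$ be the test stratum.*

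*(a) If $n_b\ge1$, the anchor rule has miscoverage at most $1/(n+1)$ for every $F$ and $\lambda$.*

*(b) If $n_b=0$ or $\alpha<1/(n+1)$, no valid rule exists.*

*Hence the smallest budget that permits valid rules in all strata is $\max\{K,\lceil1/\alpha\rceil-1\}$.*

*Proof sketch.* Hölder's inequality reduces (a) to the case where all labels except the anchor have the same gap. Among the $n+1$ noise values, the pairs that would cause a failure as test point and anchor then form a star. At most $n$ of the $n(n+1)$ ordered pairs fail.

The threshold $1/(n+1)$ is the same as for conformal prediction with no gaps at all. The anchor rule can be wide, however. With more labels, a quantile can replace the maximum.

**Proposition 1 (Pair rule).** *If label 1 lies in the test stratum and $1\le j\le M$, rule (4) has miscoverage at most $j/(M+1)$ for every $F$ and $\lambda$.*

*Remark 1 (Gaps that vary within strata).* The validity proofs use no relation among the gaps of labels $2,\dots,n$. Without Assumption 2, suppose $\lambda(x)\le\lambda(X_1)+\omega$ for a known $\omega$. Adding $\omega$ to any of our rules then gives the same guarantee at the point $x$.

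### 4.2 Convolution factors determine the width

Call $F$ a *factor* of $G$ if $G=F*\mu$ for some law $\mu$, and define

$$p_G(t)=\sup\{\mathbb P(D_F\ge t):\ F\text{ is a factor of }G\}.$$

**Theorem 2 (Limiting multiplier).** *Let $G$ have a density, and let $\alpha\in(0,1/2)$ and $t>0$.*

*(a) If $p_G(t)>\alpha$, then $\liminf_Kt_K(G)\ge t$.*

*(b) If $p_G(t)<\alpha$, then $\limsup_Kt_K(G)\le t$. The audited rule with $\tau=t$ achieves this.*

*(c) $\Psi_G(t)\le p_G(t)\le2\Psi_G(t)$.*

*Proof sketch.* Noise $F$ with gaps drawn from $\mu$ produces the same calibration data as the faithful simulator, so every factor must be covered. Conversely, passing the audit makes $F$ an approximate factor, and approximate factors converge along subsequences, after centering, to exact ones.

**Takeaway.** In the limit, distrusting the shape costs no more than replacing $\alpha$ by any level below $\alpha/2$. Theorem 4 shows that the factor 2 in (c) is sharp.

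### 4.3 Approximate factors of the normal law

For $G=\Phi$, Cramér's theorem gives $p_G=\Psi$ on $(0,\infty)$, so the limiting price is zero. The price at finite $K$ depends on approximate factors.

Put $r(L)=1/(\sqrt L\log L)$. Let $\theta$ have density proportional to $(\sin(x/4)/x)^4$. It is symmetric and has finite variance, and its characteristic function vanishes outside $[-1,1]$.

**Theorem 3 (One-sided stability).**

*(a) There is an absolute constant $C_0$ with the following property. For each compact $\mathcal T\subset(0,\infty)$ there is $C$ such that, for all large $L$, all $t\in\mathcal T$, and all laws with $\|F*\mu-\Phi\|_\infty\le e^{-L}$,*

$$\Psi_F(t)\le\Psi(t)+C\,r(L),\qquad \mathbb E\,\Psi_F\big(t+C_0r(L)\theta\big)\le\Psi(t)+C\,r(L)^2.\tag{6}$$

*(b) Fix $t>0$. For every large integer $m$ there are $\delta\asymp r(m)$, a law $F$ on $\delta\mathbb Z$, and a law $\mu$ with $\mathrm{TV}(F*\mu,\Phi)\le e^{-m}$, such that $\Psi_F$ is constant on $I_t=[t-\delta/8,t+\delta/8]$ and*

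$$\Psi_F-\Psi\ge c\delta\ \text{ on }I_t,\qquad|\Psi_F-\Psi|\le C\delta\ \text{ on }\mathbb R.\tag{7}$$

*The positive constants in (b) depend only on $t$.*

*Proof sketch.* A lattice of step $\delta$ can raise a tail probability by order $\delta$. To hide the lattice, $\mu$ must suppress frequencies near $2\pi/\delta$. Any variance spent on $\mu$ is taken from $F$ and lowers its tail, so $\mu$ must have small variance. Its characteristic function is then controlled on a strip of width about $\sqrt L$, where it can decay at most doubly exponentially. It cannot reach size $e^{-cL}$ on an interval before frequency about $\sqrt L\log L$. The example in (b) achieves this decay.

## 5 Examples

### 5.1 Beta noise: a permanent price

Anonymous (2027, Section 5.4) use bounded Beta-type noise to make their certificate tight. For the family $\mathrm{Beta}(\gamma,1)$, the factor problem has an exact solution.

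**Theorem 4 (Exact price).** *Let $G$ be the law of $\log Z$ for $Z\sim\mathrm{Beta}(\gamma,1)$, $\gamma>0$. For $\gamma t\ge\log2$,*

$$p_G(t)=\frac1{1+e^{\gamma t}},\qquad\Psi_G(t)=\tfrac12e^{-\gamma t}.$$

*Consequently, for $\alpha<1/3$,*

$$\lim_{K\to\infty}e^{t_K(G)}=\Big(\frac{1-\alpha}{\alpha}\Big)^{1/\gamma}=(2-2\alpha)^{1/\gamma}e^{t_0}.$$

**Corollary 1 (Symmetric unimodal residuals).** *If the simulator's $Z$ has a nonincreasing density on $(0,\infty)$ and $\alpha<1/3$, then $\liminf_Ke^{t_K(G)}\ge(1-\alpha)/\alpha$.*

For Gaussian residuals at $\alpha=0.05$, the known-shape multiplier is $\cot(\pi\alpha/2)\approx12.7$. By Corollary 1 and Theorem 2, every limit point of the optimal valid multiplier lies between $19$ and $\cot(\pi\alpha/4)\approx25.5$.

### 5.2 Log-normal noise: a slowly vanishing price

**Theorem 5 (Sharp rates).** *Let $G=\Phi$ and fix $\alpha\in(0,1/2)$. As $K\to\infty$,*

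$$t_K(\Phi)-t_0\asymp\frac1{\sqrt{\log K}\,\log\log K},\qquad w_K(\Phi)-e^{t_0}\asymp\frac1{\log K\,(\log\log K)^2}.$$

*The lower bounds hold for all valid rules, including randomized ones. The audited rule attains the first rate with a constant offset and the second with a randomized offset.*

These prices are specific to designs without replicates. If $k$ other strata each have a second label, their within-stratum differences are exact copies of $D_F$. Ordinary split conformal calibration of these differences then estimates $t_0$ at rate $k^{-1/2}$ in both examples.

## 6 Conclusion

Under a shared noise shape and stratum-wise gaps, the label cost of stratified calibration falls from the product of $K$ and $\lceil1/\alpha\rceil-1$ to their maximum. With one label per stratum, the remaining cost is width, and it is governed by how the simulator's log-noise law decomposes into independent summands.

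Our guarantees average over the calibration data. They also rely on the model, which SUIT's stratified coverage theorem does not need. We have not identified the leading constants in Theorem 5.

## REPRODUCIBILITY STATEMENT

The paper is theoretical and reports no experiments. The appendices prove all theorems from the classical tools stated there.

## A Auxiliary Analytic Tools

We write $\hat D(\zeta)=\mathbb Ee^{i\zeta D}$, and use the same convention for Fourier transforms of functions and measures. Two classical facts are needed.

**Esseen's inequality** (Feller, 1971, XVI.3). For $v,\Omega>0$,

$$\|\mathcal L(D)-N(0,v)\|_\infty\le\frac2\pi\int_0^\Omega\big|\hat D(\xi)-e^{-v\xi^2/2}\big|\frac{d\xi}\xi+\frac C{\Omega\sqrt v}.$$

**Borel–Carathéodory bound.** If $g(\zeta)=\sum_{k\ge1}c_k\zeta^k$ is analytic with $\operatorname{Re}g\le B$ on $|\zeta|\le R$, then $|c_k|\le2BR^{-k}$.

The next lemma will show that a small variance stays small under exponential tilting. Its first step is the reflection of Eremenko & Fryntov (2021, Lemma 1), with a barrier replacing their global growth condition.

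**Lemma 1 (Local ridge estimate).** *Let $u$ be harmonic near $[-1,1]^2$, with $|u_x|\le1$ and $u(-x,y)=u(x,y)\le u(0,y)$ on that square. If $v>0$ is below an absolute constant and $u_{yy}(0,0)\le v$, then $u_{yy}(0,y)\le2\sqrt v$ for $|y|\le1/16$.*

*Proof.* Put $w=1/(2\log(1/v))\le1/4$, and fix $0<s\le w$. On $[0,s]\times[-1,1]$, consider the harmonic function

$$u(x,y)-u(2s-x,y)+2s\cos\Big(\frac{\pi x}{2s}\Big)\frac{\cosh(\pi y/2s)}{\cosh(\pi/2s)}.$$

It is nonnegative on $x=0$ and zero on $x=s$. It is also nonnegative on $y=\pm1$, because $|u_x|\le1$ and $\cos(\pi x/2s)\ge1-x/s$. It is therefore nonnegative throughout, and its $x$-derivative at $x=s$ is at most zero. For $|y|\le1/2$ and small $v$, this gives

$$u_x(s,y)\le\pi e^{-\pi/(4s)}\le se^{-1/(2s)}\le sv.$$

Thus $p=vx-u_x$ is harmonic, odd in $x$, and nonnegative on $[0,w]\times[-1/2,1/2]$.

Fix $|y_0|\le1/4$ and expand $p=\sum_{k\ge1}b_k\operatorname{Im}(y-y_0+ix)^k$. Integration over the half-circle $y-y_0+ix=we^{i\phi}$ gives $b_kw^k=\frac2\pi\int_0^\pi p\sin k\phi\,d\phi$. Since $p\ge0$ and $|\sin2\phi|\le2\sin\phi$ there, $|b_2|\le2b_1/w$.

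The function $P(y)=p_x(0,y)=v+u_{yy}(0,y)$ has $P(y_0)=b_1$ and $P'(y_0)=2b_2$. Hence $|P'|\le4P/w$ on $[-1/4,1/4]$. Grönwall's inequality gives $P(y)\le2v\cdot v^{-8|y|}\le2\sqrt v$ for $|y|\le1/16$. □

## B Proof of Theorem 1 and Proposition 1

*Proof of Theorem 1(a).* For $n=1$, the miscoverage is $\mathbb P(W_0>W_1)\le1/2$. Let $n\ge2$.

*Step 1: equal gaps are the worst case.* Put $s_i=\lambda_{b(i)}-\lambda_{b(1)}$ and $g_s(x,y)=\mathbb P(2|W-y+s|<x-y)$. Conditioning on $(W_0,W_1)$ and applying Hölder's inequality,

$$\mathbb P(U_0>T)=\mathbb E\prod_{i=2}^ng_{s_i}(W_0,W_1)\le\max_{2\le i\le n}\mathbb E\,g_{s_i}(W_0,W_1)^{n-1}.$$

*Step 2: counting.* Fix $s$. Call an ordered pair $(i,j)$ of distinct indices in $\{0,\dots,n\}$ *bad* if

$$2|W_k-W_j+s|<W_i-W_j\quad\text{for all }k\notin\{i,j\}.$$

Then $\mathbb Eg_s(W_0,W_1)^{n-1}$ is the probability that $(0,1)$ is bad. A bad pair has $W_i>W_j$, so each unordered pair is bad in at most one order. View the bad pairs as edges of a graph.

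No two edges are disjoint. If $(i,j)$ and $(k,l)$ were disjoint and bad, then

$$W_k-W_l\le|W_k-W_j+s|+|W_l-W_j+s|<W_i-W_j,$$

and by symmetry the reverse strict inequality would also hold.

There is no triangle. Its three values would satisfy $x<y<z$. Badness of the pairs with values $(y,x)$ and $(z,y)$ would give

$$|z-x+s|<\frac{y-x}2,\qquad|x-y+s|<\frac{z-y}2.$$

The triangle inequality would then give $(z-x)+(y-x)<(z-x)/2$, which is false.

The edges therefore form a star, so there are at most $n$ of them. By exchangeability, $(0,1)$ is bad with probability at most $n/(n(n+1))$. □

*Proof of Theorem 1(b).* If $n_b=0$, the law of $T$ does not depend on $\lambda_b$. The miscoverage tends to 1 as $\lambda_b\to\infty$.

The other obstruction is the familiar one for distribution-free prediction. Take $\lambda=0$ and an integer $J$. Choose disjoint unit intervals $I_1<\dots<I_J$ successively. Place $I_{j+1}$ so far to the right that $\mathbb P(T\ge\min I_{j+1})\le1/J$ whenever the labels are independent and each is uniform on one of $I_1,\dots,I_j$. This is possible because there are finitely many such assignments and $T$ is real-valued.

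Let $F$ be uniform on the union. With probability $J^{-1}\sum_{j<J}(j/J)^n$, the test point lies in a higher interval than every label. Conditionally on this event, it is missed with probability at least $1-1/J$. The product tends to $1/(n+1)$ as $J\to\infty$. □

*Proof of Proposition 1.* Put $D_i=W_{2i}-W_{2i+1}$ for $0\le i\le M$. These variables are i.i.d. and symmetric, so we may write $D_i=\varepsilon_i|D_i|$ with independent fair signs. For $i\ge1$, we have $\Delta_i=|D_i+s_i|$ with $s_i$ constant. Call $i$ *aligned* if $\varepsilon_i$ is the sign of $s_i$, taking $+$ when $s_i=0$. An aligned index has $\Delta_i\ge|D_i|$.

Rank the $|D_i|$ with random tie-breaking. The number $k$ ranked above index 0 is uniform on $\{0,\dots,M\}$. A failure requires that $\varepsilon_0=+1$ and that fewer than $j$ of these $k$ indices are aligned. Its probability is at most

$$\frac1{2(M+1)}\sum_{k\ge0}\mathbb P\big(\mathrm{Bin}(k,\tfrac12)<j\big)=\frac j{M+1},$$

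since the sum is the expected waiting time for $j$ heads. □

## C Two Reductions and the Proof of Theorem 2

**Lemma 2 (Audit).** *For all large $K$, the audited rule is valid whenever (5) holds. If $F=G$ and $\lambda_2=\dots=\lambda_K$, the audit fails with probability at most $K^{-4}$.*

*Proof.* Let $\mu$ be the empirical law of $\lambda_2,\dots,\lambda_K$, so that $\mathbb E\hat H=F*\mu$. Apply Hoeffding's inequality to $\hat H$ and its left limits at the $i/K$-quantiles of $F*\mu$. By monotonicity between these points,

$$\mathbb P\big(\|\hat H-F*\mu\|_\infty>\epsilon_K\big)\le4Ke^{-2(K-1)(\epsilon_K-1/K)^2}\le K^{-4}.$$

This proves the second claim.

If some translate of $F*\mu$ is within $3\epsilon_K$ of $G$, then (5) applies to $F$. The rule always outputs at least $U_1+\tau$, so its miscoverage is at most $\alpha$.

Otherwise the audit passes with probability at most $K^{-4}$. By Proposition 1, the miscoverage is at most $K^{-4}+j/(M+1)\le\alpha$. □

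**Lemma 3 (Transfer).** *Let $T$ be valid. For laws $F,\mu$, put $\varepsilon=K\cdot\mathrm{TV}(F*\mu,G)$.*

*(a) For every $t$, $\ \Psi_F(t)\le\alpha+\varepsilon+\mathbb P_G(T>U_1+t)$.*

*(b) If $w(T)<\infty$, there are random variables $\tau_N$, not depending on $(F,\mu)$, such that*

$$\limsup_N\mathbb Ee^{\tau_N}\le w(T),\qquad\limsup_N\mathbb E\Psi_F(\tau_N)\le\alpha+\varepsilon.$$

*Proof.* (a) Use noise $F$ and draw the gaps i.i.d. from $\mu$. Validity survives averaging over the gaps. The calibration data have law $(F*\mu)^{\otimes K}$, which is within $\varepsilon$ of $G^{\otimes K}$ in total variation. Finally, $W_0-W_1>t$ implies $U_0>T$ or $T>U_1+t$.

(b) We use the standard Hunt–Stein averaging. Let $\xi_N$ be uniform on $[-N,N]$ and, independently, let $\mathbf U\sim G^{\otimes(K-1)}$. Set $\tau_N=T(\xi_N,\mathbf U)-\xi_N$.

Apply validity with noise $F$, with $\lambda_1=\xi_N$, and with the other gaps drawn from $\mu$:

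$$\mathbb P\big(W_0-W_1>T(U_1,\dots,U_K)-U_1\big)\le\alpha.$$

Replacing $U_1=\xi_N+W_1$ by $\xi_N$ changes the law of $(W_0,W_1,U_1)$ by at most $\mathbb E\min\{1,|W_1|/2N\}\to0$ in total variation. Replacing the other labels by $\mathbf U$ costs at most $\varepsilon$. This proves the second inequality.

For the first, put $\chi(y)=\mathbb Ee^{T(y,\mathbf U)-y}$ and let $W\sim G$. By definition of $w(T)$, we have $\mathbb E[e^W\chi(\lambda_1+W)]\le w(T)\mathbb Ee^W$ for every $\lambda_1$. Integrating over $|\lambda_1|\le N+\sqrt N$ gives

$$\mathbb E\big[e^W;|W|\le\sqrt N\big]\int_{-N}^N\chi\le2(N+\sqrt N)\,w(T)\,\mathbb Ee^W.$$

Divide by $2N$ and let $N\to\infty$. □

*Proof of Theorem 2.* (a) Choose a factor $F$ with $\mathbb P(D_F\ge t)>\alpha$. If $t_K<t$, Lemma 3(a) gives $\mathbb P(D_F\ge t)\le\alpha+1/\log K$. This fails for large $K$.

(b) By Lemma 2, it suffices to verify (5) with $\tau=t$ for large $K$. If this fails, there are laws with $F_k*\mu_k\to G$ weakly and $\Psi_{F_k}(t)>\alpha$. Translate them in opposite directions so that $\mu_k$ has median zero. For independent $W_k\sim F_k$ and $\Lambda_k\sim\mu_k$,

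$$\mathbb P(|W_k|>x)\le2\,\mathbb P(|W_k+\Lambda_k|>x).$$

So $(F_k)$ is tight, and hence so is $(\mu_k)$. A subsequential limit $F$ is a factor of $G$. The portmanteau theorem gives $\mathbb P(D_F\ge t)\ge\alpha$, contradicting $p_G(t)<\alpha$.

(c) The law $G$ is a factor of itself. If $G=F*\mu$, then $D_G$ is distributed as $D_F$ plus an independent symmetric variable. That variable is nonnegative with probability at least $1/2$, and $D_G$ has no atoms. □

## D Proof of Theorem 3(a)

Throughout, $L$ is large and $z=t/\sqrt2$. Set

$$a=\frac{\sqrt L}{10},\qquad\rho=\frac a{128},\qquad\Omega=\frac{\rho\log L}{40}.$$

Define the absolute constant $C_0$ by $C_0r(L)=\sqrt2/\Omega$.

Let $D=D_F/\sqrt2$ and $S=D_\mu/\sqrt2$ be independent. Both are symmetric, and $D+S$ is within $2e^{-L}$ of $\Phi$ in Kolmogorov distance. We must show that

$$\mathbb P(D>z)\le\bar\Phi(z)+\frac C\Omega,\qquad\mathbb P\Big(D>z+\frac\theta\Omega\Big)\le\bar\Phi(z)+\frac C{\Omega^2}.\tag{8}$$

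*Step 1: truncation.* Let $N=\sqrt{2L}$. By symmetry, $\mathbb P(D>N)\le2\mathbb P(D+S>N)\le5e^{-L}$, and likewise for $S$. Replace each variable by zero when its absolute value exceeds $N$. This changes probabilities by $O(e^{-L})$, so it suffices to prove (8) for the truncated variables.

Let $H$ be the cdf of their sum. For $|\zeta|\le L$ and $|\operatorname{Im}\zeta|\le a$, integration by parts gives

$$\big|\hat D(\zeta)\hat S(\zeta)-e^{-\zeta^2/2}\big|\le L\int|H-\Phi|(x)\,e^{a|x|}dx\le e^{-L/2}.\tag{9}$$

For the last bound, $|H-\Phi|\le Ce^{-L}$ on $[-2N,2N]$, it is a Gaussian tail outside that interval, and $2Na<0.3L$.

On $|\zeta|\le a$, (9) gives $\hat D\hat Se^{\zeta^2/2}=1+O(e^{-L/3})$. Hence $g_D=\log\hat D$ and $g_S=\log\hat S$ are analytic and even there, vanish at zero, and satisfy

$$g_D+g_S=-\zeta^2/2+O(e^{-L/3}).\tag{10}$$

By Cauchy's estimate, the variances satisfy $v_D+v_S=1+O(e^{-L/3})$.

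Symmetry gives $\hat D(iy)\ge1$ and $\hat S(iy)\ge1$. Both functions also obey the ridge inequality $|\hat S(x+iy)|\le\hat S(iy)$. With (10), these facts give $\operatorname{Re}g_D\le a^2$ and $\operatorname{Re}g_S\le a^2$ on the disc. By Borel–Carathéodory, the Taylor coefficients of both functions satisfy

$$|c_k|\le2a^{2-k}.\tag{11}$$

*Step 2: the case where $D$ has lost variance.* Choose $v_0\in(0,1/2]$ with $v_0\le z^2\bar\Phi(z)/2$ for all $z$ under consideration. If $v_D\le v_0$, Chebyshev's inequality gives (8). Assume from now on that $v_D>v_0$. Since $\theta$ is centered with finite variance, Taylor's formula gives

$$\mathbb E\,\bar\Phi\Big(\frac{z+\theta/\Omega}{\sqrt{v_D}}\Big)\le\bar\Phi\Big(\frac z{\sqrt{v_D}}\Big)+\frac C{\Omega^2}.\tag{12}$$

For real $|\xi|\le a\sqrt{v_0}/4$, (11) implies

$$|g_D(\xi)+v_D\xi^2/2|\le3\xi^4/a^2\le v_0\xi^2/4.$$

Thus $|\hat D(\xi)-e^{-v_D\xi^2/2}|\le3\xi^4a^{-2}e^{-v_0\xi^2/4}$ on this range. Esseen's inequality puts $D$ within $CL^{-1/2}$ of $N(0,v_D)$.

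If $v_S\ge L^{-1/4}$, then $\bar\Phi(z/\sqrt{v_D})\le\bar\Phi(z)-cL^{-1/4}$. This gain dominates $CL^{-1/2}$, so (8) follows, using (12) for its second part. It remains to treat $v_S<L^{-1/4}$, in which case $v_D\ge1/2$.

*Step 3: a bound on a strip.* Put $u(x,y)=a^{-2}\operatorname{Re}g_S(a(x+iy)/8)$. By (11), $|g_S'|\le2a$ on $|\zeta|\le a/4$, so $|u_x|\le1$ on the unit square. The function $u$ is even in $x$ and satisfies $u(x,y)\le u(0,y)$. Also $u_{yy}(0,0)=v_S/64\le L^{-1/4}$.

Lemma 1 and $u(0,0)=u_y(0,0)=0$ give $u(0,y)\le L^{-1/8}y^2$ for $|y|\le1/16$. The ridge inequality extends this bound from the imaginary axis to a whole strip:

$$\log|\hat S(\zeta)|\le L^{7/8}\qquad\text{for }|\operatorname{Im}\zeta|\le\rho.\tag{13}$$

*Step 4: low frequencies.* By (10) and (13), $\operatorname{Re}(-\zeta^2/2-g_D)\le2L^{7/8}$ on $|\zeta|\le\rho$. Borel–Carathéodory bounds the coefficients of $g_D$ of order $k\ge4$ by $4L^{7/8}\rho^{-k}$. For real $|\xi|\le\rho/2$, it follows that

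$$|g_D(\xi)+v_D\xi^2/2|\le CL^{-9/8}\xi^4\le\xi^2/8.$$

Therefore

$$\int_0^{\rho/2}\big|\hat D(\xi)-e^{-v_D\xi^2/2}\big|\frac{d\xi}\xi\le CL^{-9/8}.\tag{14}$$

*Step 5: high frequencies.* We claim that $|\hat D|\le L^{-2}$ on $[\rho/2,\Omega]$. Suppose this fails at $\xi_0$. Since $|\hat D'|\le\sqrt{v_D}\le2$ on the real line, $|\hat D|\ge L^{-2}/2$ on $I=[\xi_0,\xi_0+L^{-2}/4]$. By (9),

$$|\hat S|\le2L^2\big(e^{-\rho^2/8}+e^{-L/2}\big)\le e^{-c_1L}\quad\text{on }I,$$

for an absolute constant $c_1>0$.

Average the Green function of the strip over $I$:

$$\Gamma(\zeta)=\frac1{|I|}\int_I\log\Big|\coth\frac{\pi(\zeta-\xi)}{4\rho}\Big|\,d\xi.$$

This function is continuous on the closed strip and harmonic off $I$. It vanishes on the edges and at infinity. Since $\coth x\le1+1/x$, we have $\Gamma\le C_1\log L$ on $I$. Since $\log\coth x\ge e^{-2x}$ and $\pi/80<1/20$,

$$\Gamma(0)\ge e^{-\pi(\Omega+1)/(2\rho)}\ge L^{-1/20}.$$

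The function

$$\log|\hat S|-L^{7/8}+\frac{c_1L}{C_1\log L}\,\Gamma$$

is subharmonic on the strip minus $I$. It is nonpositive on $I$ and, by (13), on the edges and in the upper limit at infinity. By the maximum principle it is nonpositive at zero. Since $\hat S(0)=1$, this says

$$\frac{c_1L^{19/20}}{C_1\log L}\le L^{7/8},$$

which is false for large $L$. The claim follows.

*Step 6: conclusion.* Step 5 and (14) give

$$\int_0^\Omega\big|\hat D(\xi)-e^{-v_D\xi^2/2}\big|\frac{d\xi}\xi\le CL^{-9/8}=o(\Omega^{-2}).\tag{15}$$

Since $v_D\le1+O(e^{-L/3})$, we also have $\bar\Phi(z/\sqrt{v_D})\le\bar\Phi(z)+O(e^{-L/3})$. Esseen's inequality now gives the first part of (8).

For the second part, the characteristic function of $\theta/\Omega$ vanishes outside $[-\Omega,\Omega]$. Convolve both $\mathcal L(D)$ and $N(0,v_D)$ with the law of $\theta/\Omega$. By Fourier inversion, the Kolmogorov distance between the results is at most $1/\pi$ times the integral in (15). Inequality (12) finishes the proof. □

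## E Proof of Theorem 3(b)

*Step 1: a law whose transform decays doubly exponentially.* Let $k$ be the real, even Schwartz function with $\hat k(\xi)=e^{-\cosh\xi}$. Let $\kappa$ be the probability density proportional to $k^2$. Since $\hat\kappa$ is proportional to $\hat k*\hat k$,

$$\hat\kappa(\xi)=\frac{\int e^{-2\cosh(\xi/2)\cosh y}\,dy}{\int e^{-2\cosh y}\,dy},\qquad0<\hat\kappa(\xi)\le\exp\big(2-e^{|\xi|/2}\big).\tag{16}$$

This function is even and analytic near zero. Write $1/\hat\kappa(\xi)=\sum_{j\text{ even}}c_j\xi^j$, with $c_0=1$ and $|c_j|\le B^j$ for an absolute constant $B\ge1$.

Put $A=16B\sqrt m$ and define $\mu$ by $\hat\mu(\xi)=\hat\kappa(\xi/A)$. For large $m$, we can choose $\delta$ such that

$$2A\log(4m)\le\pi/\delta\le4A\log(4m),\qquad t/\delta\in\mathbb Z+\tfrac34.$$

Then $\delta\asymp r(m)$.

*Step 2: approximate deconvolution.* Let $H_j(x)=\mathbb E(x+iN)^j$, with $N\sim\Phi$, be the Hermite polynomials. Define

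$$f(x)=\varphi(x)\sum_{j\le m,\ j\text{ even}}(-1)^{j/2}c_jA^{-j}H_j(x),$$

so that

$$\hat f(\xi)=e^{-\xi^2/2}\sum_{j\le m,\ j\text{ even}}c_j(\xi/A)^j.$$

Minkowski's inequality gives $|H_j(x)|\le(|x|+\sqrt j)^j$. The $j$-th term in $f/\varphi$ is thus at most $\big((|x|+\sqrt j)/(16\sqrt m)\big)^j$ in absolute value. For $|x|\le3\sqrt m$ the base is at most $1/4$, so

$$\Big|\frac{f(x)}{\varphi(x)}-1\Big|\le\min\Big\{\frac1{12},\frac{C(1+x^2)}m\Big\}\qquad(|x|\le3\sqrt m).\tag{17}$$

In particular, $f$ is positive on this range. The inequality $\max(1,y)^m\le e^{my^2}$, for $y\ge0$, also gives the global bounds

$$|f(x)|\le(m+1)e^{-x^2/4},\qquad|\hat f(\xi)|\le(m+1)e^{-\xi^2/4}.\tag{18}$$

For the first of these, note that whenever the base exceeds 1, it is at most $|x|/(8\sqrt m)$.

*Step 3: sampling on the lattice.* Let $\nu$ be the signed measure with mass $\delta f(l\delta)$ at each point $l\delta$, $l\in\mathbb Z$. Poisson summation gives $\hat\nu(\xi)=\sum_l\hat f(\xi-2\pi l/\delta)$. Hence

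$$\int\big|\hat\nu\hat\mu-e^{-\xi^2/2}\big|\,d\xi\le\int\big|\hat f\hat\mu-e^{-\xi^2/2}\big|\,d\xi+\int|\hat f(\xi)|\sum_{l\ne0}\hat\mu\Big(\xi+\frac{2\pi l}\delta\Big)d\xi.$$

For $|\xi|\le3\sqrt m$, the first integrand on the right is at most $\sum_{j>m}4^{-j}\le4^{-m}$. On the same range $|\xi+2\pi l/\delta|\ge|l|\pi/\delta$, so (16) bounds the sum in the second integrand by

$$\sum_{l\ne0}\exp\big(2-(4m)^{|l|}\big)\le Ce^{-4m}.$$

For $|\xi|>3\sqrt m$, that sum is bounded by a constant, since $2\pi/\delta\ge A$. By (18), both integrands are then at most $Cme^{-\xi^2/4}$. Fourier inversion shows that the density of $\nu*\mu$ is uniformly within $Cm^24^{-m}$ of $\varphi$.

Let $F$ be the restriction of $\nu$ to $[-3\sqrt m,3\sqrt m]$, normalized to have mass one. It is a probability law by (17). By (18), both $|\hat\nu(0)-1|$ and the discarded absolute mass are $O(m^2e^{-9m/4})$. Thus $\|F-\nu\|_1\le Cm^24^{-m}$.

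The total variation distance is the integral of the positive part of $\varphi$ minus the density of $F*\mu$. Splitting this integral at $|x|=3\sqrt m$ gives

$$\mathrm{TV}(F*\mu,\Phi)\le6\sqrt m\cdot Cm^24^{-m}+\|F-\nu\|_1+2\bar\Phi(3\sqrt m)\le e^{-m}.$$

*Step 4: the tail.* By (17), $F$ is within $O(1/m)$ in $\ell^1$ of the measure with masses $\delta\varphi(l\delta)$. Let $\psi$ be the $N(0,2)$ density. Completing the square and applying Poisson summation gives

$$\delta^2\sum_j\varphi(j\delta)\varphi((j-l)\delta)=\delta\psi(l\delta)\big(1+O(e^{-\pi^2/\delta^2})\big)$$

uniformly in $l$. Sum over $l>s/\delta$ and use the midpoint rule, whose error is $O(\delta^2)=O(1/m)$. Uniformly in $s$,

$$\Psi_F(s)=\Psi\big(\delta\lfloor s/\delta\rfloor+\delta/2\big)+O(1/m).$$

Since $1/m=o(\delta)$, the global bound in (7) follows.

The interval $I_t$ contains no lattice point. On it, $\Psi_F$ is constant and equals $\Psi(t-\delta/4)+O(1/m)$, whereas $\Psi\le\Psi(t-\delta/8)$. This proves the remaining bound. □

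## F Proof of Theorem 4 and Corollary 1

*Proof of Theorem 4.* The variable $-\gamma\log Z$ is standard exponential. Reflection does not change the law of $D_F$. After rescaling, it therefore suffices to study factors of $E\sim\mathrm{Exp}(1)$. The difference of two copies of $E$ is Laplace, which gives the formula for $\Psi_G$. Put $x=e^{-t}\le1/2$.

*Lower bound.* By memorylessness, $W=t\lfloor E/t\rfloor$ is independent of $E-W$, so its law is a factor. Two copies of $W$ are equal with probability $(1-x)/(1+x)$. Hence

$$\mathbb P(W-W'\ge t)=\frac12\Big(1-\frac{1-x}{1+x}\Big)=\frac x{1+x}.$$

*Upper bound.* Let $E=W+\Lambda$ with independent summands. Their essential infima sum to zero, so after translation both are nonnegative. Take an independent copy $W'$ of $W$, and put

$$D=W-W',\qquad p=\mathbb P(D\ge t),\qquad\ell=\mathbb P(\Lambda\ge t)\le x.$$

Since $D+\Lambda=E-W'$ and $W'\ge0$, memorylessness gives

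$$\mathbb P(D+\Lambda\ge t)=x\,\mathbb P(D+\Lambda\ge0).$$

The left side is at least $p+\ell\,\mathbb P(0\le D<t)\ge p+\ell(1/2-p)$. The probability on the right is at most $1-\mathbb P(D\le-t,\Lambda<t)=1-p(1-\ell)$. Rearranging,

$$p(1+x)(1-\ell)\le x-\ell/2\le x(1-\ell).$$

Thus $p\le x/(1+x)$, which proves the formula for $p_G$.

For $\alpha<1/3$, the function $p_G$ crosses $\alpha$ strictly at $\gamma t=\log((1-\alpha)/\alpha)>\log2$. Theorem 2 gives the limit. □

*Proof of Corollary 1.* By Khintchine's representation (Feller, 1971, V.9), a positive variable with nonincreasing density is distributed as a uniform variable on $(0,1)$ times an independent positive variable. Every factor of the law of $\log\mathrm{Beta}(1,1)$ is therefore a factor of $G$. Apply Theorem 4 with $\gamma=1$ and Theorem 2(a). □

## G Proof of Theorem 5

Since $\alpha<1/2$, we have $t_0>0$.

*Upper bounds.* Put $L=\log(1/(3\epsilon_K))\asymp\log K$ and $r=r(L)$. Since $\Psi'(t_0)<0$, Theorem 3(a) shows that $\tau=t_0+C_1r$ satisfies (5) for a large constant $C_1$. Lemma 2 gives $t_K\le t_0+C_1r$.

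For the mean width, put $\vartheta=C_0r\theta$ and $\tau=t_0+C_1r^2+\min(\vartheta,1)$. For every $F$ in (5), inequality (6) and Chebyshev's inequality give

$$\mathbb E\Psi_F(\tau)\le\Psi(t_0+C_1r^2)+Cr^2+\mathbb P(\vartheta>1)\le\alpha$$

when $C_1$ is large enough. The audited rule is therefore valid.

Since $e^{\min(y,1)}\le1+y+y^2$, we have $\mathbb Ee^\tau\le e^{t_0}+Cr^2$. The offset $T-U_1$ is independent of $U_1$. By Cauchy–Schwarz and Lemma 2, the fallback adds at most

$$\big(K^{-4}\cdot K\,\mathbb Ee^{2|D_\Phi|}\big)^{1/2}=O(K^{-3/2})$$

to its exponential mean. Hence $w_K\le e^{t_0}+Cr^2$.

*Lower bound for $t_K$.* Apply Theorem 3(b) with $t=t_0$ and $m=\lceil2\log K\rceil$. Then $K\cdot\mathrm{TV}(F*\mu,\Phi)\le1/K$ and $\delta\asymp r(\log K)$. If $t_K<t_0+\delta/8$, Lemma 3(a) gives

$$\alpha+c\delta\le\Psi_F(t_0)=\Psi_F(t_0+\delta/8)\le\alpha+\frac1K+\frac1{\log K}.$$

This is false for large $K$.

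*Lower bound for $w_K$.* Put $\beta=e^{t_0}/|\Psi'(t_0)|$ and

$$J(s)=e^s-e^{t_0}+\beta(\Psi(s)-\alpha).$$

Direct differentiation gives

$$J'(s)=e^s\Big(1-e^{[(t_0+2)^2-(s+2)^2]/4}\Big).$$

So $J$ increases up to $-t_0-4$, decreases from there to $t_0$, and then increases. Moreover, $J(t_0)=0$ and $J''(t_0)>0$. Since $|\Psi'|\le1/(2\sqrt\pi)<1-\alpha$,

$$J(-\infty)=\beta\big(1-\alpha-|\Psi'(t_0)|\big)>0.$$

It follows that

$$J(s)\ge c\min\{(s-t_0)^2,1\}\quad\text{for all }s.\tag{19}$$

Keep the same $F$, $\mu$ and $\delta$. Suppose a valid rule has $w(T)\le e^{t_0}+\eta\delta^2$, where $\eta>0$ is a small constant. Apply Lemma 3(b) twice: to $(F,\mu)$, and to $\Phi$ paired with the point mass at zero. For large $N$, the variable $\tau=\tau_N$ satisfies

$$\mathbb Ee^\tau\le e^{t_0}+2\eta\delta^2,\qquad\mathbb E\Psi(\tau)\le\alpha+\frac2K,\qquad\mathbb E\Psi_F(\tau)\le\alpha+\frac2K.\tag{20}$$

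For large $K$, the first two inequalities give $\mathbb EJ(\tau)\le3\eta\delta^2$. By (19), $\mathbb P(|\tau-t_0|>\delta/8)\le C\eta$. Since $J\ge0$, we also have $\mathbb E\Psi(\tau)\ge\alpha-2\eta\delta^2/\beta$. Combining these bounds with (7),

$$\mathbb E\Psi_F(\tau)\ge\alpha-\frac{2\eta\delta^2}\beta+c\delta(1-C\eta)-C'\eta\delta.$$

For a sufficiently small $\eta$, depending only on $\alpha$, the right side is at least $\alpha+c\delta/2$. This contradicts (20) for large $K$. Hence $w_K\ge e^{t_0}+\eta\delta^2$. □
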